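\documentclass[aps,preprint,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hq}{\hat q}
\newcommand{\hQ}{\hat Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sV}{\mathsf V}
\newcommand{\sW}{\mathsf W}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Belief propagation computes the marginals of the binary perceptron up to capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The binary perceptron is a basic model of non-convex learning, and belief propagation (BP) is the standard way to estimate the marginals of its synapses. We determine when these estimates are correct, for Gaussian patterns and the dense (TAP) form of BP started at the replica symmetric norm. For every margin and every loading below the storage capacity, we prove that the overlap of two random solutions concentrates. We also prove that, as the size tends to infinity, the mean square distance between the $k$th iterate and the true marginals converges to an explicit limit. This limit is at most $2\gamma^k$, where $\gamma<0.999$ is the de Almeida--Thouless stability parameter. The proof gives a criterion for all activations with a bounded, piecewise continuous logarithm. At a nonzero fixed point, the replica symmetric free energy is correct if and only if an explicit function of one variable is nowhere positive, and BP is exact if this function is negative away from the fixed point. Linear instability of BP always makes the replica symmetric formula fail, but in the binary perceptron it can occur only strictly above capacity.
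\end{abstract}

\maketitle

\section{Introduction}

Most predictions about learning with discrete synapses come from two methods of statistical mechanics. The replica method gives the entropy and the storage capacity~\cite{GD,KM}. The cavity method gives equations for the marginals of a single instance~\cite{Mezard}, and iterating them yields belief propagation (BP), on which practical learning algorithms are built~\cite{BZ}. Each method has a stability test. The replica symmetric (RS) saddle point must satisfy the de Almeida--Thouless (AT) condition~\cite{AT}, and small perturbations of the BP messages must decay.

Zhao, Qiu, Xie and Huang~\cite{ZQXH} asked whether replica symmetry breaking corresponds to algorithmic instability in learning. Following Kabashima~\cite{Kab}, they showed that in the binary perceptron both tests reduce to one inequality, $\gamma<1$. This compares two approximations with each other. It leaves open whether a stable BP iteration computes the marginals of the actual model, and whether the actual model breaks replica symmetry when BP is unstable.

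Here we answer both questions, for Gaussian patterns and the dense form of BP. We introduce a function $\Delta$ that measures the stability of a fixed point under perturbations of finite size. Its curvature at the fixed point has the sign of $\gamma-1$. If $\Delta$ is positive somewhere, the RS formula is false. If $\Delta$ is negative away from the fixed point, the RS formula is true, the overlap concentrates, and BP converges to the true marginals (Theorem~\ref{thm:general}). We then show that the second case holds in the whole satisfiable phase of the binary perceptron, at every margin (Theorem~\ref{thm:binary}). Thus $O(\log(1/\varepsilon))$ iterations give the marginals with mean square error $\varepsilon$ at every loading below capacity, although typical solutions are isolated there~\cite{HK,GL}.

Rigorous work on this model began at small loading, where Talagrand proved the RS formula and concentration of the overlap~\cite{Tal}; see also Ref.~\cite{BNSX}. At zero margin, Ding and Sun~\cite{DS} and Huang~\cite{Huang} proved the Krauth--M\'ezard capacity $0.833\ldots$ subject to numerical conditions, for which Shmalo~\cite{Shmalo} has given a computer-assisted verification. These papers condition on the BP iterates, but they do not identify the iterates with the marginals. A recent preprint~\cite{OAI} expresses the free energy for bounded log-activations as an infimum over overlap paths, without locating the RS phase. For the Sherrington--Kirkpatrick model, the AT condition is necessary~\cite{Ton} and sufficient~\cite{Lop} for the RS formula, and Chen and Tang~\cite{CT} showed that message passing finds the marginals under an assumption of overlap concentration. To our knowledge, the marginals of the asymmetric perceptron have not been identified beyond small loading. The entropy and the capacity at every margin are obtained as steps of our proof.

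Several tools are borrowed. The upper bound is Mourrat's contact point argument~\cite{Mourrat}, adapted to perceptrons in Ref.~\cite{OAI}; we reprove it for general configuration sets. The lower bound combines conditioning on the iterates~\cite{Bolt,DS} with planting~\cite{CKPZ} and adaptive interpolation~\cite{BM}. Describing a state by many replicas follows Subag~\cite{Subag}, and comparison bounds applied after the iterates are revealed appear in Refs.~\cite{Cel,Huang}. The main new steps are the two bounds that locate the Gibbs measure (Lemmas~\ref{lem:large} and~\ref{lem:band}) and the inequalities of Appendix~\ref{app:threshold}.

\section{Binary perceptron}

There are $N$ synapses $J\in\{\pm1\}^N$ and $M=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns $\xi^a\in\R^N$, into which the labels have been absorbed. Let $A$ be the matrix with rows $\xi^a/\sqrt N$. For an activation $U$, put
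\begin{equation}
Z=\sum_J\prod_{a=1}^M U\big((AJ)_a\big),\qquad
\mathcal G(J)=\frac1Z\prod_{a=1}^M U\big((AJ)_a\big).
\end{equation}
Brackets $\langle\cdot\rangle$ denote averages over independent samples $J^1,J^2,\dots$ from $\mathcal G$, and $R_{ij}=J^i\cdot J^j/N$. The vector $\langle J\rangle$ encodes the marginals. We consider two types of activation.
\begin{itemize}
\item[(H)] $U=\mathbf 1_{[\kappa,\infty)}$ with $\kappa\in\R$. This is the binary perceptron with margin $\kappa$, and $\mathcal G$ is uniform on its solutions.
\item[(S)] $\ln U$ is bounded and has finitely many discontinuities. This includes the error-counting energy at every positive temperature.
\end{itemize}

We call $f$ \emph{smooth} if all its derivatives of positive order exist and are bounded, and write $Z(f)$ for the partition function with $U=e^f$. In both cases there are bounded smooth \emph{majorants} $f\ge\ln U$, uniformly bounded above, with $e^f\to U$ almost everywhere. In case (S) there are also uniformly bounded minorants. For smooth $f$, $\ln Z(f)$ is a Lipschitz function of the patterns with constant $\|f'\|_\infty\sqrt M$, so $N^{-1}\ln Z(f)$ concentrates. Moving every vector $AJ$ by at most $\delta\sqrt N$ changes $\ln Z(f)$ by $O(\delta N)$. We also use that $\|A\|$ is bounded with high probability (w.h.p.).

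Throughout, $z,z',z''$ are independent standard Gaussians, $\E'$ and $\E''$ average over $z'$ and $z''$, and $\ent(m)$ is the entropy of a sign with mean $m$. Put $U_t(y)=\E U(y+\sqrt{1-t}\,z)$. The RS free entropy is
\begin{equation}
s(q)=\alpha\E\ln U_q(\sqrt q\,z)+S(q),\qquad
S(q)=\max_{\tau\ge0}\Big\{\E\ln2\cosh(\sqrt\tau z)-\frac{(1-q)\tau}2\Big\}.
\label{eq:s}
\end{equation}
The expression in braces is strictly concave in $\tau$. Write $F=(\ln U_q)'$ and $v=1-q$. The condition $s'(q)=0$ reads
\begin{equation}
q=\E\tanh^2(\sqrt{\hq}\,z),\qquad \hq=\alpha\E F(\sqrt q\,z)^2 .
\label{eq:fp}
\end{equation}
A \emph{fixed point} is a solution with $0<q<1$. Then $\hq$ is the maximizer in Eq.~(\ref{eq:s}), and
\begin{equation}
\mathcal E:=\E\ent\big(\tanh(\sqrt{\hq}\,z)\big)=S(q)-v\hq/2 .
\end{equation}
In case (H), the Krauth--M\'ezard capacity is the loading at which $\inf_qs(q)$ changes sign:
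\begin{equation}
\alpha_c(\kappa)=\inf_{0\le q<1}\frac{S(q)}{-\E\ln U_q(\sqrt q\,z)} .
\end{equation}

\section{Message passing equations and their time evolution}

Fix a fixed point. On a dense graph BP takes the TAP form~\cite{Mezard,DS}
\begin{equation}
y^k=Am^k-v\,u^{k-1},\quad u^k=F(y^k),\quad
h^{k+1}=A^{\top}u^k-d\,m^k,\quad m^{k+1}=\tanh h^{k+1},
\label{eq:bp}
\end{equation}
with $d=\alpha\E F'(\sqrt q\,z)$, $m^0=\sqrt q\,(1,\dots,1)$ and $u^{-1}=0$. Functions act coordinatewise. Below, BP always means Eq.~(\ref{eq:bp}).

The function $F$ is Lipschitz. It is not constant, because $U$ is bounded and $\hq>0$. State evolution~\cite{Bolt,SE} gives the following for fixed $k$. The empirical laws of $(y^0,\dots,y^k)$ and $(h^1,\dots,h^{k+1})$ converge in probability, in the $2$-Wasserstein distance, to centered Gaussian vectors $(\mathsf y^j)$ and $(\mathsf h^j)$. With $\mathsf m^0=\sqrt q$, $\mathsf m^j=\tanh\mathsf h^j$ and $\mathsf u^j=F(\mathsf y^j)$, their covariances are
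\begin{equation}
\E\,\mathsf y^i\mathsf y^j=\E\,\mathsf m^i\mathsf m^j,\qquad
\E\,\mathsf h^{i+1}\mathsf h^{j+1}=\alpha\E\,\mathsf u^i\mathsf u^j .
\label{eq:se}
\end{equation}
The variances stay equal to $q$ and $\hq$. Non-constant functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent, also together with the constant $1$. By induction, the families $(\mathsf m^j)$ and $(\mathsf u^j)$ are therefore linearly independent.

For $|c|\le q$ let $\hat\Gamma(c)=\alpha\E F(\mathsf y)F(\mathsf y')$, where the Gaussians have variance $q$ and covariance $c$. Let $\Gamma(c)=\E\tanh\mathsf h\tanh\mathsf h'$, where the Gaussians have variance $\hq$ and covariance $\hat\Gamma(c)$. Then $\Gamma(q)=q$ and
\begin{equation}
\gamma:=\Gamma'(q)=\alpha\,\E F'(\sqrt q\,z)^2\;\E\sech^4(\sqrt{\hq}\,z).
\end{equation}
For the binary perceptron this is the stability parameter of Ref.~\cite{ZQXH}. By Mehler's formula, $\Gamma$ is a power series with nonnegative coefficients, and it is not affine. If $\gamma\le1$, then $|\Gamma'|<\gamma$ on $(-q,q)$, so the iterates $\Gamma^k$ converge to $q$ uniformly on $[-q,q]$. Equation~(\ref{eq:se}) gives
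\begin{equation}
\E\,\mathsf m^k\mathsf m^j=\Gamma^k(0)\qquad(j>k).
\label{eq:corr}
\end{equation}

We also use the conditional law of $A$~\cite{Bolt,SE}. Let $\sV=\operatorname{span}(m^0,\dots,m^k)$ and $\sW=\operatorname{span}(u^0,\dots,u^k)$, with orthogonal projections $\Pi_\sV$ and $\Pi_\sW$. Given the iterates up to $h^{k+1}$,
\begin{equation}
A=B+\Pi_\sW^\perp\tilde A\,\Pi_\sV^\perp .
\label{eq:cond}
\end{equation}
Here $B=A-\Pi_\sW^\perp A\Pi_\sV^\perp$ is determined by the iterates and has rank at most $2k+2$. The matrix $\tilde A$ has the law of $A$ and is independent of the iterates. When we condition, we pass to subsequences and treat the iterates as deterministic vectors that obey state evolution, with $\|B\|$ bounded.

\section{Linear and nonlinear instability of the iteration}

To follow perturbations of finite size, we continue the two cavity fields beyond the fixed point. Let $L(t,y)=\ln U_t(y)$, let $\beta$ be a Brownian motion, and define
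\begin{align*}
\mathrm dX_t&=L_y(t,X_t)\dd t+\mathrm d\beta_t\quad(q\le t\le1),& X_q&\sim\mathcal N(0,q),\\
\mathrm dY_\tau&=\tanh Y_\tau\dd\tau+\mathrm d\beta_\tau\quad(\tau\ge\hq),& Y_{\hq}&\sim\mathcal N(0,\hq).
\end{align*}
Thus $X$ is a Brownian motion reweighted by $U(X_1)/U_q(X_q)$. Both $L_y(t,X_t)$ and $\tanh Y_\tau$ are martingales. Put
\begin{equation}
\hQ(t)=\alpha\E L_y(t,X_t)^2,\quad Q(\tau)=\E\tanh^2Y_\tau,\quad
\Delta(r)=\frac12\int_q^r\big[\hQ(t)-Q^{-1}(t)\big]\dd t .
\label{eq:Delta}
\end{equation}
The function $Q$ increases strictly from $q$ to $1$. In physical terms, $t\mapsto Q(\hQ(t))$ is the evolution of BP started with partial knowledge of a solution, as in the reconstruction problem~\cite{MM}. The function $\Delta$ is the potential of this map.

It\^o's formula gives $\hQ'=\alpha\E L_{yy}^2$, $Q'=\E\sech^4Y$ and $\frac{\mathrm d}{\mathrm d\tau}\E\ent(\tanh Y_\tau)=-(1-Q)/2$. It also gives
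\begin{equation}
\frac12\int_q^r\hQ=\alpha\E\big[L(r,X_r)-L(q,X_q)\big].
\label{eq:ito}
\end{equation}
Consequently $\frac12\int_q^1Q^{-1}=\mathcal E+v\hq/2=S(q)$, and
\begin{equation}
\Delta(q)=\Delta'(q)=0,\qquad \Delta''(q)=\frac{\gamma-1}{2Q'(\hq)},\qquad
\Delta(1)=\alpha\E\ln U(X_1)-s(q).
\label{eq:Dfacts}
\end{equation}
So $\Delta\le0$ implies $\gamma\le1$. In case (H), $\Delta(1)=-s(q)$.

\begin{theorem}\label{thm:general}
Let $U$ be of type {\rm(H)} or {\rm(S)}, let $\alpha>0$, and let $(q,\hq)$ be a fixed point.
\begin{itemize}
\item[\rm(a)] If $\Delta(r)>0$ for some $r\in(q,1)$, in particular if $\gamma>1$, then there is $c>0$ such that $\ln Z\le N(s(q)-c)$ w.h.p.
\item[\rm(b)] If $\Delta\le0$ on $[q,1]$, and in case {\rm(H)} also $s(q)>0$, then $N^{-1}\ln Z\to s(q)$ in probability.
\item[\rm(c)] If $\Delta<0$ on $(q,1]$, then $\langle|R_{12}-q|\rangle\to0$ in probability. Moreover, for every fixed $k\ge0$,
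\begin{equation}
\frac1N\big|\langle J\rangle-m^k\big|^2\longrightarrow 2\big(q-\Gamma^k(0)\big)\quad\text{in probability}.
\label{eq:main}
\end{equation}
The limit is at most $2q\gamma^k$ and tends to zero as $k\to\infty$.
\end{itemize}
\end{theorem}

For the binary perceptron, the hypothesis of (c) follows from positivity of the entropy.

\begin{proposition}\label{prop:threshold}
In case {\rm(H)}, every fixed point satisfies $\gamma\le0.999\,(1-s(q)/\mathcal E)$. If $s(q)>0$, then $\Delta<0$ on $(q,1]$.
\end{proposition}

The proof is in Appendix~\ref{app:threshold}. It leads to our main result.

\begin{theorem}\label{thm:binary}
Consider the binary perceptron with Gaussian patterns and any margin $\kappa\in\R$. If $0<\alpha<\alpha_c(\kappa)$, there is exactly one fixed point with $s(q)>0$, and it has $\gamma<0.999$. For this fixed point $N^{-1}\ln Z\to s(q)$ in probability, the overlap concentrates at $q$, and BP computes the marginals in the sense of Eq.~\eqref{eq:main}. If $\alpha>\alpha_c(\kappa)$, there are no solutions w.h.p. A fixed point with $\gamma\ge1$ can exist only if $\alpha>\alpha_c(\kappa)$.
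\end{theorem}

\begin{proof}
Since $\ln2\cosh y\ge|y|$, we have $S(q)\ge1/(\pi(1-q))$. For $\alpha<\alpha_c$, the function $s(q)\ge(1-\alpha/\alpha_c)S(q)$ is therefore positive and diverges as $q\to1$. Also $s'(0)=-\alpha(\ln U_0)'(0)^2/2<0$. Hence $s$ has an interior minimum, which is a fixed point with $s(q)>0$. Proposition~\ref{prop:threshold} and Theorem~\ref{thm:general} apply to every such fixed point. It is unique because $q$ is the limit of the overlap.

If $\alpha>\alpha_c$, then $s(q)<0$ for some $q$, and the bound~(\ref{eq:RS}) below forces $Z=0$. Finally, $\gamma\ge1$ implies $s(q)<0$ by Proposition~\ref{prop:threshold}, and so $\alpha>\alpha_c$.
\end{proof}

The next three sections prove Theorem~\ref{thm:general}.

\section{Equilibrium properties via interpolation}

All our upper bounds come from one inequality, proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
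Fix $0\le q_0\le q_1<\rho$ and $0<\zeta<1$. For each $N$, take a finite deterministic family of vectors $\sigma\in\R^N$, with weights $\pi(\sigma)>0$ and $\big||\sigma|^2/N-\rho\big|\le\delta\le\rho/2$. Give each row a smooth potential $f_a$ from a fixed finite list, with converging frequencies. Define
\begin{align*}
\mathcal V(f)&=\frac1\zeta\E\ln\E'\Big[\E''e^{f(\sqrt{q_0}z+\sqrt{q_1-q_0}z'+\sqrt{\rho-q_1}z'')}\Big]^\zeta,\\
\mathcal S_N(\tau)&=\frac1{\zeta N}\E\ln\E'\Big[\sum_\sigma\pi(\sigma)e^{(\sqrt{\tau_0}z+\sqrt{\tau_1-\tau_0}z')\cdot\sigma}\Big]^\zeta
+\frac{\zeta q_0\tau_0+(1-\zeta)q_1\tau_1-\rho\tau_1}2,
\end{align*}
where $z,z'\in\R^N$ in the second line. Let $K=16\rho/[(1-\zeta)(\rho-q_1)]^2$. Then w.h.p.
\[
\frac1N\ln\sum_\sigma\pi(\sigma)e^{\sum_af_a((A\sigma)_a)}\le\frac1N\sum_a\mathcal V(f_a)+\max_{0\le\tau_0\le\tau_1\le K}\mathcal S_N(\tau)+C\delta+o(1).
\]
The constant $C$ does not depend on $\delta$, $N$ or the weighted family. If $q_0=q_1$, the maximum may be restricted to $\tau_0=\tau_1$.
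\end{proposition}

Apply this to the cube, with $q_0=q_1=q$ and smooth majorants. For every $q\in[0,1)$ and $\varepsilon>0$ we obtain
\begin{equation}
\ln Z\le N\big(s(q)+\varepsilon\big)\quad\text{w.h.p.}
\label{eq:RS}
\end{equation}
The matching lower bound is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $(q,\hq)$ be a fixed point with $\Delta\le0$ on $[q,1]$. For every bounded smooth $f$,
\begin{equation}
\liminf_{N\to\infty}\frac1N\E\ln Z(f)\ge s(q)+\alpha\E\big[f(X_1)-\ln U(X_1)\big].
\label{eq:lower}
\end{equation}
In case {\rm(H)}, if $s(q)>0$, then $\ln Z\ge N(s(q)-\varepsilon)$ w.h.p.\ for every $\varepsilon>0$.
\end{proposition}

In case (S), take minorants in Eq.~(\ref{eq:lower}) and use that $X_1$ has a density. Together with Eq.~(\ref{eq:RS}), this proves Theorem~\ref{thm:general}(b).

\section{Instability of the replica symmetric solution}

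Fix $r\in(q,1)$ and put $\Lambda_\lambda(h)=\max_{|m|\le1}\{\ent(m)+hm+\lambda m^2\}$, so that $\Lambda_0=\ln2\cosh$. For $x>0$ define the one-step functionals
\begin{align*}
\mathcal A(x)&=\frac\alpha x\E\ln\E'U_r\big(\sqrt q\,z+\sqrt{r-q}\,z'\big)^x,\\
\mathcal B(\tau,\lambda,x)&=\frac1x\E\ln\E'e^{x\Lambda_\lambda(\sqrt{\tau_0}z+\sqrt{\tau_1-\tau_0}z')}-\lambda r-\frac{(1-r)\tau_1+x(r\tau_1-q\tau_0)}2 .
\end{align*}
At $x=1$ and $\lambda=0$ we have $\mathcal B=\E\ln2\cosh(\sqrt{\tau_0}z)-v\tau_0/2$. Hence
\begin{equation}
\mathcal A(1)+\mathcal B(\tau,0,1)\le s(q),\quad\text{with equality if and only if }\tau_0=\hq .
\label{eq:x1}
\end{equation}
On the line $\tau_0=\hq$, still at $x=1$ and $\lambda=0$, Eq.~(\ref{eq:ito}) and its analogue for $Y$ give
\begin{equation}
\partial_\lambda\mathcal B=Q(\tau_1)-r,\qquad
\partial_x(\mathcal A+\mathcal B)=\frac12\int_q^r\hQ+\frac12\int_{\hq}^{\tau_1}Q-\frac{r\tau_1-q\hq}2 .
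\label{eq:derivs}
\end{equation}
The last expression is convex in $\tau_1$. Its minimum is $\Delta(r)$, attained at $\tau^*=(\hq,Q^{-1}(r))$.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Apply Proposition~\ref{prop:upper} to the cube, with $(q_0,q_1,\zeta)=(q,r,x)$ and $\frac12\le x<1$. It bounds $N^{-1}\ln Z$ by $\mathcal A(x)+\sup_\tau\mathcal B(\tau,0,x)+o(1)$.

We have $\partial_{\tau_1}\mathcal B=(1-x)(r-Q_x)/2$, where $Q_x$ is the mean of $\tanh^2$ under the tilt by $\cosh^x$. Both functions increase with the absolute value of their argument, so $Q_x\ge\E\tanh^2(\sqrt{\tau_1}z)$. Thus $\mathcal B$ decreases in $\tau_1$ once $\tau_1$ is large. It also tends to $-\infty$ on the diagonal, uniformly in $x$. The supremum is therefore attained in a compact set independent of $x$.

By Eq.~(\ref{eq:x1}), the maximizers approach the line $\tau_0=\hq$ as $x\uparrow1$. By Eq.~(\ref{eq:derivs}), the bound is at most $s(q)-(1-x)\Delta(r)+o(1-x)$.
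\end{proof}

When $\Delta(r)<0$ we would like to take $x>1$. This is not allowed for one system, but it is allowed for $n$ replicas with mutual overlaps $r$.

\begin{lemma}\label{lem:large}
Suppose $\Delta<0$ on $(q,1]$, and let $\varepsilon>0$. Then $\mathcal G^{\otimes2}(R_{12}>q+\varepsilon)\to0$ in probability. For any subspace $\sV$ of bounded dimension, which may depend on $A$, also $\mathcal G\big(|\Pi_\sV J|^2>(q+\varepsilon)N\big)\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $x$.} Fix $r\in(q,1)$ and let $\mathcal K=\{0\le\tau_0\le\tau_1\le64/(1-r)^2\}$. We claim that for some $x\in(1,2)$,
\begin{equation}
\mathcal A(x)+\max_{\tau\in\mathcal K}\min_{|\lambda|\le1}\mathcal B(\tau,\lambda,x)<s(q).
\label{eq:xlarge}
\end{equation}
Near $(\tau,x)=(\tau^*,1)$ we have $\partial_x(\mathcal A+\mathcal B)<\Delta(r)/2<0$ at $\lambda=0$. With Eq.~(\ref{eq:x1}), this settles a neighborhood of $\tau^*$ for all $x$ slightly above $1$. At every other $\tau$, either $\tau_0\ne\hq$ or $\partial_\lambda\mathcal B\ne0$, so the inequality is strict already at $x=1$. Compactness and continuity give the claim. It remains true when $U$ is replaced in $\mathcal A$ by a close majorant $e^f$.

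\emph{Step 2: reduction to the mean of $n$ replicas.} Let $n\ge4$. Let $Z_n$ be the total weight, with potential $f$, of the tuples $(J^1,\dots,J^n)$ with $|R_{ij}-r|\le\delta$ for all $i\ne j$. The mean $m=n^{-1}\sum_jJ^j$ takes at most $(n+1)^N$ values. It satisfies $\big||m|^2/N-\rho\big|\le\delta$, where $\rho=r+(1-r)/n$. At most $\pi(m)=\exp(n\sum_i\ent(m_i))$ tuples have mean $m$.

Fix a tuple and condition on $y=Am$. The vectors $((AJ^j)_a)_{j\le n}$ are independent Gaussians. Their means are $(1+O(\delta))y_a$ in each coordinate, and their covariance is $(1-r)(I-\mathbf 1\mathbf 1^\top/n)+O(\delta)$. Put
\[
\bar f(y)=\ln\E\exp\sum_{j=1}^nf\big(y+\sqrt{1-r}\,(z_j-\bar z)\big),\qquad \bar z=\frac1n\sum_jz_j .
\]
The conditional mean of the weight of the tuple is at most $\exp\sum_a[\bar f(y_a)+o_\delta(1)(1+|y_a|)]$. Apply Markov's inequality for each $m$ and take a union bound. W.h.p.,
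\[
Z_n\le N(n+1)^Ne^{o_\delta(1)N}\sum_m\pi(m)\,e^{\sum_a\bar f((Am)_a)} .
\]

\emph{Step 3: interpolation.} Apply Proposition~\ref{prop:upper} to the last sum, with $(q_0,q_1,\zeta)=(q,r,x/n)$. Since $\rho-r=(1-r)/n$, adding the variable $\sqrt{\rho-r}\,z''$ makes the $n$ arguments in $\bar f$ independent. Hence $\alpha\mathcal V(\bar f)=n\mathcal A(x)$, with $e^f$ in place of $U$.

Write the field variances as $n^2\tau$. The range of the maximum is then contained in $\mathcal K$. For $|\lambda|\le1$ and $h\in\R^N$,
\[
\sum_m\pi(m)e^{nh\cdot m}\le(n+1)^N\exp\Big(n\sum_i\Lambda_\lambda(h_i)-nN(\lambda\rho-\delta)\Big).
\]
This gives $\mathcal S_N(n^2\tau)\le n\mathcal B(\tau,\lambda,x)+\ln(n+1)+1+n\delta$. So $(nN)^{-1}\ln Z_n$ is w.h.p.\ at most the left side of Eq.~(\ref{eq:xlarge}) plus $O(n^{-1}\ln n)+o_\delta(1)$. Take $n$ large and then $\delta$ small. Theorem~\ref{thm:general}(b) gives
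\begin{equation}
\mathcal G^{\otimes n}\big(|R_{ij}-r|<\delta\text{ for all }i\ne j\big)\to0\quad\text{in probability}.
\label{eq:clique}
\end{equation}

\emph{Step 4: the endpoint $r=1$.} The largest weight of a configuration is at most the $(1/x)$th power of the partition function with activation $U^x$. Apply Eq.~(\ref{eq:RS}) to $U^x$. The resulting exponent equals $s(q)$ at $x=1$, and its derivative there is $\Delta(1)<0$ by Eq.~(\ref{eq:Dfacts}). Hence $\max_J\mathcal G(J)\le e^{-cN}$ w.h.p.\ for some $c>0$. Counting the points of a small Hamming ball proves Eq.~(\ref{eq:clique}) for $r=1$ and $n=2$.

\emph{Step 5: conclusion.} Take any subsequential limit in law of the array $(R_{ij})$. By the Dovbysh--Sudakov theorem~\cite{Pan}, its off-diagonal entries are the inner products of independent samples from a random measure on the unit ball of a Hilbert space. Suppose that the support contains a point whose squared norm lies in $(r-\delta,r+\delta)$. Then $n$ samples from a small ball around this point realize the event in Eq.~(\ref{eq:clique}), so this has probability zero. Countably many such intervals cover $(q,1]$. The support therefore lies in the ball of radius $\sqrt q$, which proves the first claim.

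For the second, suppose that $\{J\cdot e\ge\sqrt{(q+\varepsilon)N}\}$ has Gibbs mass $c$ for some unit vector $e$. Two samples conditioned on this set have mean overlap at least $q+\varepsilon$. Thus $\mathcal G^{\otimes2}(R_{12}>q+\varepsilon/2)\ge c^2\varepsilon/2$. Now use the first claim and a finite net of the unit sphere of $\sV$.
\end{proof}

\section{Marginals of the Gibbs measure}

It remains to show that the Gibbs measure is aligned with the iterates. Fix $k$ and condition as in Eq.~(\ref{eq:cond}). Through their coefficients, we identify the elements of $\sV$ with linear combinations of the $\mathsf m^j$, and those of $\sW$ with linear combinations of the $\mathsf u^j$. The limits of the inner products divided by $N$ are $(p,p')=\E pp'$ on $\sV$ and $(b,b')=\alpha\E bb'$ on $\sW$. We write $\|\cdot\|$ for both norms.

Define linear maps by $y(m^j)=y^j$ and $h(u^j)=h^{j+1}$. By Eq.~(\ref{eq:se}), in the limit they are isometries into spaces of centered Gaussian variables. For a configuration $J$ put
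\[
p(J)=\Pi_\sV J,\qquad w(J)=\Pi_\sW\big(AJ-y(p(J))\big),\qquad \sigma(J)=J-p(J).
\]
All three are determined by $J$ and the iterates. Since $Ap-y(p)\in\sW$ for $p\in\sV$,
\begin{equation}
AJ=y(p(J))+w(J)+\Pi_\sW^\perp\tilde A\,\sigma(J).
\label{eq:decomp}
\end{equation}
We have $u^j\cdot AJ=h^{j+1}\cdot J+d\,m^j\cdot J$. Gaussian integration by parts gives $u^j\cdot y(p(J))=d\,m^j\cdot J+o(N)$. Hence, uniformly in $J$ and in bounded $b\in\sW$,
\begin{equation}
b\cdot w(J)=h(b)\cdot J+o(N).
\label{eq:dual}
\end{equation}
In particular $\|w(J)\|\le1+o(1)$.

\begin{lemma}\label{lem:band}
Assume the hypotheses of Theorem~\ref{thm:general}(b). Let $p\in\sV$ and $w\in\sW$, with $\|p\|^2\le q$, and put $c_j=(p,\mathsf m^j)$. Suppose that $c_{j+1}\ne\Gamma(c_j)$ for some $j<k$. Then, for some $\delta>0$, the set
\[
\Sigma_\delta=\{J:\|p(J)-p\|+\|w(J)-w\|\le\delta\}
\]
has Gibbs mass tending to zero in probability.
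\end{lemma}

\begin{proof}
Take a smooth majorant $f$ and any $b\in\sW$. For fixed $J$, the vector $\Pi_\sW\tilde A\sigma(J)$ is independent of $A$ given the iterates, and its mean square norm is at most $k+1$. By Markov's inequality, w.h.p.\ at least half of the weight of $\Sigma_\delta$ is carried by configurations for which this norm is at most $N^{1/4}$. For these, $b\cdot\tilde A\sigma(J)=o(N)$. By Eq.~(\ref{eq:decomp}), the weight of $\Sigma_\delta$ is thus at most
\[
e^{O(\delta N)+o(N)}\sum_{J\in\Sigma_\delta}\exp\sum_af_a\big((\tilde A\sigma(J))_a\big),\qquad
f_a(t)=f\big(y(p)_a+w_a+t\big)-b_at .
\]
Since $\|\tilde A\|$ is bounded, rounding the pairs $(y(p)_a+w_a,\,b_a)$ to finitely many values costs an arbitrarily small multiple of $N$.

Apply Proposition~\ref{prop:upper} with $\rho=1-\|p\|^2$ and $q_0=q_1=q':=q-\|p\|^2$, so that $\rho-q'=v$. Completing the square shows that, as the rounding is refined and $e^f\to U$, the row term tends to
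\[
\mathcal R(b)=\alpha\E\ln U_q\big(y(p)+w-vb+\sqrt{q'}z\big)+\tfrac v2\|b\|^2 .
\]
In the field term, $z\cdot\sigma(J)=z\cdot J+O(\sqrt N\,|\Pi_\sV z|)$. For $b'\in\sW$ and $p'\in\sV$, Eq.~(\ref{eq:dual}) shows that on $\Sigma_\delta$
\[
J\cdot\big(h(b')+p'\big)=N\big[(b',w)+(p',p)+O(\delta)+o(1)\big].
\]
Insert this identity in the exponent and extend the sum to the whole cube. Up to $O(\delta)+o(1)$, the field term at variance $\tau$ is at most
\[
\mathcal C(\tau,b',p')=\E\ln2\cosh\big(\sqrt\tau z+h(b')+p'\big)-(b',w)-(p',p)-\tfrac v2\tau .
\]
Let $b^*=w/v$, and let $(b',p')$ range over the closed unit ball around $(b^*,0)$. By Theorem~\ref{thm:general}(b), it suffices to find $b$ with
\begin{equation}
\mathcal R(b)+\max_{0\le\tau\le K}\min_{b',p'}\mathcal C(\tau,b',p')<s(q).
\label{eq:goal}
\end{equation}
Indeed, we then choose $f$, the rounding and $\delta$, in this order.

The variable $y(p)+\sqrt{q'}z$ is Gaussian with variance $q$. The variable $\sqrt\tau z+h(b^*)$ is Gaussian with variance $\tilde\tau=\tau+\|b^*\|^2$. Therefore
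\[
\mathcal R(b^*)+\mathcal C(\tau,b^*,0)=\alpha\E\ln U_q(\sqrt q\,z)+\E\ln2\cosh(\sqrt{\tilde\tau}z)-\tfrac v2\tilde\tau\le s(q),
\]
with equality only for $\tilde\tau=\hq$.

Suppose that Eq.~(\ref{eq:goal}) fails for every $b$. Then $b^*$ minimizes $\mathcal R$. Moreover $\tau=\hq-\|b^*\|^2$ is nonnegative, and $(b^*,0)$ minimizes $\mathcal C$ at this $\tau$. The vanishing of the derivatives in $b$ and in $p'$ gives
\begin{align*}
(b^*,\mathsf u^j)&=\alpha\E\,F(\mathsf y^j)F\big(y(p)+\sqrt{q'}z\big)=\hat\Gamma(c_j),\\
c_{j+1}&=\E\tanh(\mathsf h^{j+1})\tanh\big(\sqrt\tau z+h(b^*)\big).
\end{align*}
In the second line, both Gaussians have variance $\hq$, and their covariance is $(b^*,\mathsf u^j)$. Thus $c_{j+1}=\Gamma(c_j)$ for all $j<k$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
Let $\underline c_k=\min_{|c|\le q}\Gamma^k(c)$, which tends to $q$. If $\|p\|^2\le q$, then $|c_0|\le q$. So Lemma~\ref{lem:band} applies at every point of the compact set
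\[
\{(p,w):\|p\|^2\le q,\ \|w\|\le2,\ c_k\le\underline c_k-\varepsilon\}.
\]
Finitely many of the resulting neighborhoods cover this set. They still cover it if the bound on $\|p\|^2$ is slightly relaxed. By Lemma~\ref{lem:large}, the remaining values of $\|p(J)\|$ have vanishing Gibbs mass. Hence $\langle J\rangle\cdot m^k/N\ge\underline c_k-o(1)$ w.h.p.

Lemma~\ref{lem:large} also gives $|\langle J\rangle|^2/N=\langle R_{12}\rangle\le q+o(1)$, and $|m^k|^2/N\to q$. Therefore
\[
N^{-1}|\langle J\rangle-m^k|^2\le2(q-\underline c_k)+o(1)\quad\text{w.h.p.}
\]
Letting $k\to\infty$ shows that $\langle R_{12}\rangle\to q$. With the one-sided bound of Lemma~\ref{lem:large}, this proves concentration of the overlap.

For $j>k$, Eq.~(\ref{eq:corr}) gives $N^{-1}|m^j-m^k|^2\to2(q-\Gamma^k(0))$. The triangle inequality and the limit $j\to\infty$ give Eq.~(\ref{eq:main}). The bound $2q\gamma^k$ follows from $|\Gamma'|\le\gamma$.
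\end{proof}

\section{Conclusion}

For Gaussian patterns, the correspondence between algorithmic instability and replica symmetry breaking is exact once instability is measured by the whole function $\Delta$. The linear test of Ref.~\cite{ZQXH} sees only the curvature of $\Delta$ at the fixed point. Failing this test rules out the RS formula. In the binary perceptron, however, the solutions disappear first, and the parameter $\gamma$ plays another role: throughout the satisfiable phase it bounds the rate at which BP approaches the true marginals.

Our limits take $N\to\infty$ at a fixed number of iterations. We have not treated $\pm1$ patterns or the version of BP with one message per edge. When $\Delta$ is positive somewhere, we prove that the RS formula fails, but we do not describe the overlap distribution. The proof of Lemma~\ref{lem:band} uses little beyond the RS upper bound and state evolution, so it may apply to other learning systems for which these two inputs are available.

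\appendix

\section{Proof of the interpolation bound}\label{app:upper}

We prove Proposition~\ref{prop:upper}. First rescale all vectors to have $|\sigma|^2=\rho N$. The left side changes by $O(\delta)$ because $\|A\|$ is bounded. The function $\mathcal S_N$ changes by $O(\delta)$ for $\tau_1\le K$, by Gaussian interpolation in the cascade representation below. By concentration, it suffices to bound the expectation. In this appendix $R_{12}=\sigma^1\cdot\sigma^2/N$.

Let $\alpha_f$ be the limiting number of rows with potential $f$, divided by $N$. Put $\bar{\mathcal V}=\sum_f\alpha_f\mathcal V(f)$. At time $t\in[0,1]$, take independent Poisson$(t\alpha_fN)$ numbers of rows of each type. Adding a row changes the log partition function by $O(1)$ in $L^2$. So at $t=1$ the Poisson model has the same free energy, up to $o(1)$.

Let $(\omega_\ell)_{\ell\ge1}$ be Poisson--Dirichlet weights with parameter $\zeta$. Let $z,z^\ell$ be independent standard Gaussian vectors, and let $g_p$ be independent Gaussian fields with covariance $(R_{12}/\rho)^p$. For $\theta\in[1,2]^{\mathbb N}$ define
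\begin{align*}
H(\sigma,\ell)={}&\sum_af_a((A\sigma)_a)+\big(\sqrt{\tau_0}z+\sqrt{\tau_1-\tau_0}z^\ell\big)\cdot\sigma\\
&-\frac{N\rho\tau_1}2+N^{3/8}\sum_{p\ge1}2^{-p}\theta_pg_p(\sigma),
\end{align*}
and $\Phi(t,\tau,\theta)=N^{-1}\E\ln\sum_{\sigma,\ell}\pi(\sigma)\omega_\ell e^{H}$. We use two standard facts~\cite{Pan}. For i.i.d.\ positive marks, $\E\ln\sum_\ell\omega_\ell X_\ell=\zeta^{-1}\ln\E X_1^\zeta$. Also, two replicas have the same label with probability $1-\zeta$.

Fix $\varepsilon>0$. Over $t$, $\theta$ and $0\le\tau_0\le\tau_1$, maximize
\begin{equation}
\Phi+\frac{\zeta q_0\tau_0+(1-\zeta)q_1\tau_1}2-16N^{-1/4}\sum_p4^{-p}\big(\theta_p-\tfrac32\big)^2-t(\bar{\mathcal V}+\varepsilon).
\label{eq:contact}
\end{equation}
If $q_0=q_1$, we may impose $\tau_0=\tau_1$. Use $z\cdot\sigma\le|z|\sqrt{\rho N}$ and Gaussian concentration of $|z|$. They show that the value at $\tau$ exceeds the value at $\tau=0$ by at most
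\[
2\sqrt{\rho\tau_1}-(1-\zeta)(\rho-q_1)\tau_1/2 .
\]
So a maximizer exists and has $\tau_1\le K$. If it has $t=0$ for all large $N$, comparison with the point $t=1$, $\tau=0$, $\theta_p\equiv\frac32$ proves the proposition with error $\varepsilon$. Suppose instead that $t>0$ along a subsequence. All brackets below are taken at the maximizer.

\emph{Variation in $\theta$.} Integration by parts gives $0\le\partial_{\theta_p}\Phi\le4N^{-1/4}4^{-p}$, so $|\theta_p-\frac32|\le\frac18$. Maximality then gives, for $|\eta|\le\frac14$,
\[
\Phi(\theta+\eta e_p)-\Phi(\theta)-\eta\,\partial_{\theta_p}\Phi\le16N^{-1/4}4^{-p}\eta^2 .
\]
Letting $\eta\to0$ gives $\E\langle(g_p-\langle g_p\rangle)^2\rangle\le32$.

The log partition function is convex in $\theta_p$ and has variance $O(N)$. Indeed, the cascade contributes $O(1)$, and the Gaussian and Poisson Poincar\'e inequalities bound the rest. Comparing difference quotients with step $\eta=N^{-1/8}$ gives $\E|\langle g_p\rangle-\E\langle g_p\rangle|=O(N^{1/4})$. Both fluctuations are $o(N^{3/8})$. Integration by parts therefore yields the Ghirlanda--Guerra identities for every subsequential limit of the overlap array.

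By Panchenko's theorem and its consequences~\cite[Chap.~2]{Pan}, such a limit has nonnegative overlaps, is determined by the quantile function $\mathsf p:(0,1)\to[0,\rho]$ of $R_{12}$, and is a limit of Ruelle cascade arrays. The quantity $\E\ln\langle e^{f(\xi\cdot\sigma/\sqrt N)}\rangle$, for a new pattern $\xi$, is a continuous functional of the law of the array. It therefore converges to the Parisi recursion $V_f(\mathsf p)$ with terminal function $f$ and total variance $\rho$. For the path $\mathsf q=q_0\mathbf 1_{(0,\zeta)}+q_1\mathbf 1_{[\zeta,1)}$ we have $V_f(\mathsf q)=\mathcal V(f)$.

\emph{Variation in $\tau$.} Up to the boundary of the cone,
\[
\partial_{\tau_0}\Phi=-\tfrac12\E\langle R_{12}\mathbf 1_{\ell^1\ne\ell^2}\rangle,\qquad
\partial_{\tau_1}\Phi=-\tfrac12\E\langle R_{12}\mathbf 1_{\ell^1=\ell^2}\rangle .
\]
The directions $(1,1)$ and $(0,1)$ are feasible. They give
\[
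\int_0^1\mathsf p\ge\int_0^1\mathsf q,\qquad
\int_\zeta^1\mathsf p\ge\limsup\E\langle R_{12}\mathbf 1_{\ell^1=\ell^2}\rangle\ge\int_\zeta^1\mathsf q .
\]
Since $u\mapsto\int_u^1\mathsf p$ is concave, it follows that $\int_u^1\mathsf p\ge\int_u^1\mathsf q$ for all $u$. If $q_0=q_1$, the first direction alone suffices.

These tail inequalities imply $V_f(\mathsf p)\le V_f(\mathsf q)$, as observed in Ref.~\cite{OAI}. For step paths, the derivative of $V_f$ along the segment from $\mathsf q$ to $\mathsf p$ is $-\frac12\int(\mathsf p-\mathsf q)c$. Here $c(u)$ is the second moment of the martingale formed by the spatial derivatives of the recursion. It is nonnegative and nondecreasing, so summation by parts shows that the derivative is nonpositive. General paths follow by averaging over fine partitions, since $0\le c\le\|f'\|_\infty^2$.

\emph{Variation in $t$.} Maximality at $t>0$ requires $\partial_t\Phi\ge\bar{\mathcal V}+\varepsilon$. But along a further subsequence,
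\[
\partial_t\Phi=\sum_f\alpha_f\E\ln\big\langle e^{f(\xi\cdot\sigma/\sqrt N)}\big\rangle\longrightarrow\sum_f\alpha_fV_f(\mathsf p)\le\bar{\mathcal V}.
\]
This contradiction completes the proof.

\section{Proof of the lower bound}\label{app:lower}

We prove Proposition~\ref{prop:lower}. We plant a configuration near $m^k$ and show that the planting has small relative entropy. The parameters are chosen in the order $f$, $y_{\max}$, $t_0$, $\delta$, $k$, $\eta$, and $N\to\infty$ is taken first. We condition as in Eq.~(\ref{eq:cond}).

\subsection{The planted model}

Divide the coordinates into finitely many macroscopic blocks according to the value of $h^k_i$. Choose $\bar m$ constant on blocks, with limiting values in $(-1,1)$ and $|\bar m-m^k|\le\eta\sqrt N$. Round these values so that the set $\Sigma$ of configurations with block averages $\bar m$ is nonempty.

The uniform law on $\Sigma$ has mean $\bar m$ and covariance at most $2I$. Its density with respect to the product law with mean $\bar m$ is at most polynomial in $N$. Also $N^{-1}\ln|\Sigma|=\mathcal E+o_\eta(1)$. On $\Sigma$ the norm $|J-\bar m|$ is constant. Put $\sigma=c(J-\bar m)$, with $c=1+O(\eta)$ chosen so that $|\sigma|^2=vN$.

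For $y\in\R$ define a density with respect to $\mathcal N(0,v)$ by
\[
W_y(x)=\frac{U(y+vF(y)+x)}{U_q(y)}\,e^{-F(y)x-vF(y)^2/2}.
\]
It is the law of $X_1-y-vF(y)$ given $X_q=y$, and it has mean zero. Its smoothing is
\[
W_{y,t}(x):=\E W_y(x+\sqrt{v-t}\,z)=\frac{U_{q+t}(y+tF(y)+x)}{U_q(y)}\,e^{-F(y)x-tF(y)^2/2}.
\]
Put $\Psi_y(t)=\E(W_{y,t}\ln W_{y,t})(\sqrt t\,z)$ for $0\le t\le v$. By It\^o's formula,
\[
2\Psi_y'(t)=\E\big[L_y(q+t,X_{q+t})^2\,\big|\,X_q=y\big]-F(y)^2 .
\]
So $\Psi_y$ is nonnegative, nondecreasing and convex. Let $W_a=W_{y^k_a}$ if $|y_a^k|\le y_{\max}$, and $W_a=1$ otherwise. Define $\Psi_a$ accordingly. The $W_a$ lie in a compact subset of $L^2(\mathcal N(0,v))$. Uniformly in $0\le t\le t'\le v$,
\begin{equation}
\frac1N\sum_a\big[\Psi_a(t')-\Psi_a(t)\big]\le\frac12\int_{q+t}^{q+t'}(\hQ-\hq)+o(1).
\label{eq:Psisum}
\end{equation}

Draw $J^*$ uniformly from $\Sigma$. Given $J^*$, draw the rows of $\tilde A^*$ independently, reweighting the Gaussian law of row $a$ by $W_a((\tilde A^*\sigma^*)_a)$. Put $A^*=B+\Pi_\sW^\perp\tilde A^*\Pi_\sV^\perp$.

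\subsection{Relative entropy}

Add the observation $Y=\sqrt\tau\sigma^*+z$. The likelihood ratio of $Y$ and the first $j$ rows, against pure noise, is
\[
\mathcal L_j=\frac1{|\Sigma|}\sum_{J\in\Sigma}e^{\sqrt\tau Y\cdot\sigma-\tau vN/2}\prod_{a\le j}W_a\big((\tilde A^*\sigma)_a\big).
\]
Put $\Phi_j(\tau)=N^{-1}\E\ln\mathcal L_j$. Brackets now denote the posterior, and $R=\sigma^1\cdot\sigma^2/N$. As for any Gaussian channel, $\Phi_j$ is convex, with $2\Phi_j'=\bar R_j:=\E\langle R\rangle\in[0,v]$. We want to show that $\Phi_M(0)$ is small.

Permutations within blocks act transitively on $\Sigma$, so the law of $\mathcal L_j$ does not depend on $J^*$. Removing row $a$ changes $\ln\mathcal L_j$ by a variable with second moment $\E[T\ln^2T]\le C(1+\|W_a\|_2^2)$. Here $T=\langle W_a(\xi\cdot\sigma/\sqrt N)\rangle$ is computed without row $a$, with an independent Gaussian $\xi$. The Efron--Stein and Gaussian Poincar\'e inequalities give $\Var\ln\mathcal L_j=O(N)$ for bounded $\tau$.

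This implies, for all $0<\delta<K$ and uniformly in $j$,
\begin{equation}
\int_\delta^K\E\big\langle(R-\bar R_j)^2\big\rangle\dd\tau\to0 .
\label{eq:conc}
\end{equation}
We recall the standard argument~\cite{BM}. Let $D=N^{-1}(\sigma\cdot\sigma^*+z\cdot\sigma/2\sqrt\tau)-v/2$. The function $N^{-1}\ln\mathcal L_j-|z|\sqrt{\tau v/N}$ is convex in $\tau$ and concentrates, which gives $\int_\delta^K\E\langle|D-\E\langle D\rangle|\rangle\dd\tau\to0$. Integration by parts, and the exchangeability of $\sigma^*$ with the replicas, show that the covariance of $D$ with $\sigma\cdot\sigma^*/N$ is at least half the variance of $R$. Equation~(\ref{eq:conc}) follows.

Next, $N(\Phi_j-\Phi_{j-1})=\E[T\ln T]$, with $T$ as above for row $j$. Let $\mu=\langle\sigma\rangle$, and let $T'$ be the smoothing of $W_j$ at time $|\mu|^2/N$, evaluated at $\xi\cdot\mu/\sqrt N$. Let $\Xi(c)=\E W_j(x)W_j(x')$ for Gaussians with variance $v$ and covariance $c$. Averaging over $\xi$ gives
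\[
\E_\xi(T-T')^2=\langle\Xi(R)\rangle-2\langle\Xi(\sigma\cdot\mu/N)\rangle+\Xi(|\mu|^2/N),\qquad
\E_\xi[T'\ln T']=\Psi_j(|\mu|^2/N).
\]
By Eq.~(\ref{eq:conc}) and compactness of the family $(W_a)$,
\begin{equation}
N\big(\Phi_j-\Phi_{j-1}\big)(\tau)=\Psi_j\big(\bar R_{j-1}(\tau)\big)+e_j(\tau),\qquad
\max_j\int_\delta^K|e_j|\dd\tau\to0 .
\label{eq:incr}
\end{equation}

Fix $t_0<v$ and start from $\tau_M\in[\delta,2\delta]$. Going backwards, define
\[
t_j=\min\big(\bar R_{j-1}(\tau_j),t_0\big),\qquad \tau_{j-1}=\tau_j+2\Psi_j'(t_j)/N .
\]
All the $\tau_j$ are bounded by a constant $K$ that does not depend on $k$ or $\eta$. Each map $\tau_M\mapsto\tau_j$ is increasing and does not shrink distances. By Eq.~(\ref{eq:incr}), we can therefore choose $\tau_M$ with $N^{-1}\sum_j|e_j(\tau_j)|=o(1)$.

Convexity of $\Phi_{j-1}$ gives $\Phi_{j-1}(\tau_{j-1})\ge\Phi_{j-1}(\tau_j)+t_j\Psi_j'(t_j)/N$. Convexity of $\Psi_j$ gives $\Psi_j(t_j)-t_j\Psi_j'(t_j)\le\Psi_j(t)-t\Psi_j'(t_j)$ for every $t\in[0,v]$. Summing Eq.~(\ref{eq:incr}) over $j$, we get for every such $t$
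\[
\Phi_M(\tau_M)\le\Phi_0(\tau_0)-\frac{t(\tau_0-\tau_M)}2+\frac1N\sum_j\big[\Psi_j(t)+\Psi_j(v)-\Psi_j(t_0)\big]+o(1).
\]
Comparison with the product law reduces $\Phi_0$ to scalar channels. Uniformly for $\tau\le K$,
\[
\Phi_0(\tau)\le\frac12\int_0^\tau\big[Q(\hq+\tau')-q\big]\dd\tau'+o_\eta(1).
\]
Choose $t=Q(\hq+\tau_0)-q$. Then $\Phi_0(\tau_0)-t\tau_0/2\le-\frac12\int_q^{q+t}(Q^{-1}-\hq)+o_\eta(1)$. With Eq.~(\ref{eq:Psisum}), this gives
\begin{equation}
\Phi_M(0)\le\Phi_M(\tau_M)\le\Delta(q+t)+\delta+\frac12\int_{q+t_0}^1\hQ+o_\eta(1)+o(1).
\label{eq:KL}
\end{equation}
Since $\Delta\le0$, the relative entropy of $\tilde A^*$ with respect to $\tilde A$ can be made an arbitrarily small multiple of $N$.

\subsection{The free energy}

Put $x=\tilde A^*\sigma^*$. Its coordinates are independent and centered, with laws $W_a$, and it is independent of $J^*$. The norm of $\tilde A^*$ is at most that of a Gaussian matrix plus $|x|/\sqrt{vN}$. The vectors $B\sigma^*$, $\Pi_\sV\sigma^*$ and $\Pi_\sW x$ have mean square norm $O(1)$. Since $A^*m^k=y^k+vu^{k-1}$, it follows that
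\[
N^{-1/2}\,\E\big|A^*J^*-(y^k+vu^k+x)\big|\le C\eta+N^{-1/2}|u^k-u^{k-1}|+o(1).
\]
The middle term is small for large $k$, by Eq.~(\ref{eq:corr}) and $\gamma\le1$. So $N^{-1}\E\sum_af((A^*J^*)_a)$ is arbitrarily close to $\alpha\E f(X_1)$.

The mutual information between $J^*$ and $\tilde A^*$ is at most $\sum_a\Psi_a(v)$. Use the posterior law of $J^*$ in the Gibbs variational principle. Up to arbitrarily small errors, Eqs.~(\ref{eq:Psisum}) and~(\ref{eq:ito}) give
\begin{align*}
\frac1N\E\ln Z(f;A^*)&\ge\mathcal E-\frac12\int_q^1(\hQ-\hq)+\alpha\E f(X_1)\\
&=s(q)+\alpha\E\big[f(X_1)-\ln U(X_1)\big].
\end{align*}
By Gaussian concentration and the entropy inequality, replacing $\tilde A^*$ by $\tilde A$ changes the left side by at most $\|f'\|_\infty\sqrt{2\alpha\Phi_M(0)}$. Equation~(\ref{eq:KL}) now proves Eq.~(\ref{eq:lower}).

\subsection{Hard constraints}

Let $U$ be of type (H) and $s=s(q)>0$. We first bound the cost of one constraint, following an idea of Talagrand~\cite{Tal}. Let $\Omega$ be a subset of the cube with $|\Omega|\ge e^{sN/2}$, and let $e^{-D}$ be the fraction of $\Omega$ that satisfies a new constraint. We claim that
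\begin{equation}
\mathbb P(D\ge t)\le Ce^{-ct}\qquad(0\le t\le sN/12),
\label{eq:addone}
\end{equation}
where $C,c>0$ depend only on $s$ and $\kappa$.

Sample $\ell\le e^{sN/12}$ points of $\Omega$ independently. For a small $\varrho=\varrho(s)>0$, their pairwise overlaps are at most $1-\varrho$, except with probability $\ell^2e^{-sN/4}\le1/\ell$. In that case, Slepian's inequality bounds the probability that all of them violate the constraint by
\[
\mathbb P\Big(\sqrt{1-\varrho}\,z+\sqrt\varrho\max_{j\le\ell}z_j<\kappa\Big)\le C\ell^{-c}.
\]
On the other hand, if $e^{-D}\le1/(2\ell)$, all of them violate it with probability at least $\frac12$. This proves Eq.~(\ref{eq:addone}).

Fix $\varepsilon<s/12$ and a small $\theta>0$. Take a smooth $f$, with $-1/\theta\le f\le0$, that equals $-1/\theta$ on $(-\infty,\kappa]$ and vanishes on $[\kappa+\varepsilon',\infty)$. For small $\varepsilon'$, Eq.~(\ref{eq:lower}) gives $Z(f)\ge e^{N(s-\varepsilon)}$ w.h.p. Configurations that violate more than $\theta N$ constraints contribute at most $2^Ne^{-N}$ to $Z(f)$. There are $e^{o_\theta(1)N}$ sets $I$ of at most $\theta N$ rows. So w.h.p., deleting one of these sets leaves at least $e^{N(s-2\varepsilon)}$ solutions.

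Fix $I$, and condition on the other rows having this many solutions. Restore the rows of $I$ one at a time, and stop if the total loss reaches $\varepsilon N$. Until then Eq.~(\ref{eq:addone}) applies, so each loss has a bounded conditional exponential moment $\E e^{(c/2)\min(D,\varepsilon N)}\le C'$. The probability of stopping is at most $C'^{\,\theta N}e^{-c\varepsilon N/2}$. For small $\theta$, this survives the union bound over $I$. Hence $Z\ge e^{N(s-3\varepsilon)}$ w.h.p.

\section{Nonlinear stability for the threshold activation}\label{app:threshold}

We prove Proposition~\ref{prop:threshold}. For $t\in[q,1)$ put
\[
a=\hQ',\quad b=(Q^{-1})',\quad \mathsf A(t)=\int_t^1(1-r)a(r)\dd r,\quad \mathsf B(t)=\int_t^1(1-r)b(r)\dd r .
\]
Then $2\Delta''=a-b$ and $\gamma=a(q)/b(q)$. Taylor's formula gives
\begin{equation}
\mathsf A(t)-\mathsf B(t)=2\big[\Delta(1)-\Delta(t)-(1-t)\Delta'(t)\big].
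\label{eq:taylor}
\end{equation}
Also $\mathsf B(t)=2\E\ent(\tanh Y_\tau)$ at $\tau=Q^{-1}(t)$. We show below that
\begin{equation}
(1-t)^2a\le0.72\,\mathsf A,\qquad \mathsf B\le2\ln2\,(1-t)^2b .
\label{eq:two}
\end{equation}
Since $1.44\ln2<0.999$, these inequalities give $a/b\le0.999\,\mathsf A/\mathsf B$. At $t=q$ we have $\mathsf B=2\mathcal E$ and $\mathsf A=2\mathcal E-2s(q)$. This proves the bound on $\gamma$.

Moreover, $(\ln(\mathsf A/\mathsf B))'=(1-t)(b/\mathsf B-a/\mathsf A)\ge0$. If $s(q)>0$, there is therefore $t_1\in(q,1]$ such that $\mathsf A<\mathsf B$ on $[q,t_1)$ and $\mathsf A\ge\mathsf B$ on $[t_1,1)$. On the first interval $a<b$, so $\Delta<0$ on $(q,t_1]$. On the second, Eq.~(\ref{eq:taylor}) says that $(\Delta(1)-\Delta(t))/(1-t)$ is nondecreasing. So $\Delta$ lies below the chord joining the negative values $\Delta(t_1)$ and $\Delta(1)$. It remains to prove Eq.~(\ref{eq:two}).

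\subsection{The pattern inequality}

Let $\phi$ and $\Phi$ now denote the Gaussian density and distribution function. For $z\in\R$ put
\[
e=\phi(z)/\Phi(z),\quad d=e+z>0,\quad V=ed=-e',\quad y=1-V=d',\quad c=y/d^2 .
\]
It is classical that $0<V<1$ and $V'<0$~\cite{Sam}. We have $L_{yy}=-V/(1-t)$, evaluated at $z=(X_t-\kappa)/\sqrt{1-t}$. It\^o's formula gives
\[
a=\frac{\alpha\E V^2}{(1-t)^2},\qquad
a'=\alpha\E\big[L_{yyy}^2-2L_{yy}^3\big]=\frac{\alpha\E[V^2T]}{(1-t)^3},
\]
where $T=2V+\ell^2$ and $\ell=-V'/V=d(1-c)>0$. We claim that $T\ge1.28$ everywhere. Then $(1-t)^{1.28}a$ is nondecreasing, and integration gives the first inequality of Eq.~(\ref{eq:two}).

We have $V\to1$ as $z\to-\infty$, and $\ell\to\infty$ as $z\to+\infty$. So we may assume that $T$ attains its infimum at some $z_*$. Direct differentiation gives $T'=2\ell g$ with $g=3y+c-2$. At a zero of $g$ it gives
\[
g'=\frac{2(1-3c^2+c^3)}{3cd},\qquad T=2+\frac13\Big(\frac2c-9+6c-c^2\Big).
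\]
Since $y$ is strictly increasing, the value $c=2-3y$ decreases strictly from one zero of $g$ to the next. The polynomial $1-3c^2+c^3$ is decreasing on $(0,1)$. As $g'(z_*)\ge0$, every later zero has $g'>0$. The analytic function $g$ is positive just to the right of $z_*$, so $g\ge0$ on $[z_*,\infty)$.

At $z=0.6$ we have $0.4591<e<0.4592$. This gives $0.513<y<0.51377$ and $c<0.45804$, so $g(0.6)<0$. Hence $z_*>0.6$, $y(z_*)>0.51$ and $c(z_*)<0.47$. The displayed expression for $T$ is decreasing on $(0,\frac12]$ and exceeds $1.284$ at $c=0.47$. The claim follows.

\subsection{The synapse inequality}

Write $m=\tanh Y_\tau$ and $\chi=1-m^2$. Then $1-t=\E\chi$ and $1/b=\E\chi^2$. The second inequality of Eq.~(\ref{eq:two}) reads
\[
\E\chi^2\;\E\ent(m)\le\ln2\,(\E\chi)^2 .
\]
By the inequality of arithmetic and geometric means, it suffices to show that $\E k\le0$, where $k=\chi^2-2\chi+\ent(m)/\ln2$. Expanding the entropy gives
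\[
\frac k{m^2}=m^2-\frac1{\ln2}\sum_{j\ge1}\frac{m^{2j-2}}{2j(2j-1)} .
\]
As a function of $m^2\in[0,1]$, this is concave, negative at $0$, and zero at $1$. So either $k\le0$ everywhere and we are done, or there is $y_0$ such that $k\le0$ for $|Y_\tau|\le y_0$ and $k\ge0$ for $|Y_\tau|\ge y_0$.

The density of $Y_\tau$ is $\varrho(y)\cosh y$. Up to a constant, $\varrho$ is the product of $\sech$ with the $\mathcal N(0,\hq)$ density, convolved with $\mathcal N(0,\tau-\hq)$. It is even and log-concave, and hence nonincreasing in $|y|$. Therefore
\[
\E k\le\varrho(y_0)\int_\R k\cosh y\dd y=\varrho(y_0)\,\pi\Big(\frac1{\ln2}-\frac32\Big)<0 .
\]
Here we used $\int\sech^3=\pi/2$ and $\int\ent(\tanh y)\cosh y\dd y=\int\sech=\pi$. This proves Eq.~(\ref{eq:two}).

\end{document}
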